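# A Short Proof of the Fairness Guarantees for Online Power Allocation in EV Fast Charging Stations

Claude

*Autonomous unpublished manuscript*

**Abstract**—An oversubscribed fast charging station (FCS) has to ration power among the electric vehicles (EVs) connected to it. Saner, Soh, and Varvitsiotis proved that their round-robin policy for modular stations, Fair-Opap-M, is envy-free up to one module and Pareto efficient under every sorting policy, and proportional under a minimum station capacity assumption. This paper gives a simpler, self-contained proof of that theorem under the same hypotheses. The proof follows one EV whose request is left unmet. That EV receives everything the others leave, and no other EV is more than one module ahead of it. The fairness criteria then follow without the induction over rounds, the case analyses, or the floor estimates of the original proof. The same lemma gives the fairness theorem for conventional stations. We also reprove the two session-level guarantees with weaker hypotheses. The first needs a slope condition on the charge curves, and the second needs the envying EV's request to cover both of the allocations being compared.

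## I. Introduction

Fast charging stations often have more port capacity than they can supply at once. When the connected EVs ask for more than is available, a *power allocation policy* decides who bears the shortfall. A *conventional* FCS can divide its power continuously, whereas a *modular* FCS assigns whole power modules to its ports.

Saner, Soh, and Varvitsiotis [1] give an online policy for each architecture and assess it by *envy-freeness*, *Pareto efficiency*, and *proportionality*. Their conventional policy, Fair-Opap-C, is classical progressive filling. Their new policy is Fair-Opap-M, and we take its fairness guarantee [1, Thm. 2] as their main theorem.

The proof in [1] first determines the state of the algorithm in every round and then compares EVs according to whether their requests were met. Most of this can be avoided. A fairness criterion can fail only at an EV whose request is unmet, and such an EV takes part in every round. Comparing each allocation with the *total number of rounds* therefore settles envy-freeness, and summing that comparison settles proportionality.

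### A. Related Work

The closest work is [1], which supplies the model, the policies, and the four theorems treated here. We know of no other proof of its modular theorem.

For a divisible resource, progressive filling computes the max-min fair allocation [2], which under excess demand is the uniform rule of [3]. Sinclair et al. [4, Thm. 4.1] show that this allocation maximizes Nash welfare and is fair for the utilities used below. Herrero and Martínez [5] study related rules for indivisible units.

General results on indivisible goods do not directly give the modular theorem. Round-robin is envy-free up to one item (EF1) for additive utilities [6], but the utilities here are capped. EF1 implies proportionality up to one item for additive [7] and submodular [8] utilities, but the theorem asserts exact proportionality.

Our ingredients are classical. The hypothesis of Lemma 1 is the bottleneck condition for max-min fairness [2], with one module of slack in the modular case. Counting the rounds in which a backlogged user is served is standard in round-robin scheduling [9], [10]. Summing envy inequalities is the usual route from envy-freeness to proportionality [7], [8]. The counting idea behind Pareto efficiency and the trajectory comparison behind Theorem 3 are those of [1]. What we add is a shorter derivation from these ingredients.

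### B. Contributions

- We prove the fairness theorem for Fair-Opap-M at full strength, for every sorting policy and for non-integer requests. Apart from the stopping rules, the proof uses one inequality about the algorithm. As in [1], only proportionality needs the minimum capacity assumption.
- We obtain the theorem for Fair-Opap-C from the same lemma, so the three criteria are verified once for both architectures.
- We reprove the session-level theorems. In the conventional case we keep the slope condition on the charge curves and drop the requirement that allocations stay within requests. In the modular case we replace a condition on every EV's request by a weaker one on the envying EV's request, and drop the requirement that this EV not finish charging.

Sec. II sets up the model. Sections III and IV state the per-slot theorems, and Sec. V states the session-level ones. Sec. VI compares the proofs with those of [1], and Sec. VII concludes. The proofs are in the Appendix and use no outside results. Theorems are numbered as in [1].

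## II. Preliminaries

Sets are written as $\mathcal X$ and vectors as $\boldsymbol x$. The slot index $t$ is omitted when only one slot is involved.

### A. System Model

An FCS has $n^{\text{port}}$ ports, each rated $p^{\text{port}}$. In a given slot, a set $\mathcal E$ of $n\le n^{\text{port}}$ EVs is connected, and EV $i$ requests a power $p_i^{\text{req}}\in(0,p^{\text{port}}]$. Positivity is implicit in [1], whose utilities divide by the request. A conventional FCS has a power cap $p^{\text{CS}}$. A modular FCS has $m^{\text{CS}}$ available modules of rating $p^{\text{mdl}}$, and each port accepts up to $m^{\text{port}}=p^{\text{port}}/p^{\text{mdl}}$ of them.

We use one notation for both architectures.

| Quantity | Conventional | Modular |
|---|---|---|
| Admissible amounts $\mathcal X$ | $\mathbb R_{\ge0}$ | $\mathbb Z_{\ge0}$ |
| Envy tolerance $\delta$ | $0$ | $1$ |
| Station capacity $K$ | $p^{\text{CS}}$ | $m^{\text{CS}}$ |
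| Port limit $P$ | $p^{\text{port}}$ | $m^{\text{port}}$ |
| Request $d_i$ | $p_i^{\text{req}}$ | $p_i^{\text{req}}/p^{\text{mdl}}$ |
| Least admissible amount $\bar d_i\ge d_i$ | $d_i$ | $\lceil d_i\rceil$ |

In both cases $0<d_i\le\bar d_i\le P$. An allocation $\boldsymbol x\in\mathcal X^{\mathcal E}$ is *feasible* if $x_j\le P$ for all $j$ and $\sum_jx_j\le K$.

### B. Fairness Criteria

EV $i$ values an amount $y\ge0$ at

$$u_i(y)=\min(y/d_i,\,1),\tag{1}$$

and $u_i(y)=0$ for $y<0$. The following definition combines Definitions 1 and 2 of [1].

**Definition 1 (Fair Allocation).** A feasible allocation $\boldsymbol x$ is *fair* if the following hold for every $i\in\mathcal E$.

1. **Envy-Freeness** (EF1 when $\delta=1$): $u_i(x_i)\ge u_i(x_j-\delta)$ for all $j$.
2. **Pareto Efficiency:** no feasible $\boldsymbol y$ with $u_j(y_j)\ge u_j(x_j)$ for all $j$ has $u_i(y_i)>u_i(x_i)$.
3. **Proportionality:** $u_i(x_i)\ge u_i(K)/n$.

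## III. Fair-Opap-C: Fairness in Conventional FCSs

The conventional policy grants the smallest requests first, until the next request exceeds an equal share of what remains.

> **Algorithm 1: Fair-Opap-C [1].**
>
> **L1.** Set $C\leftarrow\min(K,\sum_jd_j)$ and $\mathcal U\leftarrow\mathcal E$.
>
> **L2.** For each $i\in\mathcal E$ in ascending order of $d_i$, set $\omega\leftarrow C/|\mathcal U|$ and apply L3 or L4.
>
> **L3.** If $d_i\le\omega$, set $x_i\leftarrow d_i$ and $C\leftarrow C-d_i$, and remove $i$ from $\mathcal U$.
>
> **L4.** Otherwise, set $x_j\leftarrow\omega$ for all $j\in\mathcal U$ and stop.

**Theorem 1.** *In a conventional FCS with utilities (1), Fair-Opap-C returns a fair allocation.*

*Proof.* See Appendix A. ∎

## IV. Fair-Opap-M: Fairness in Modular FCSs

The modular policy deals out modules in rounds. The SortingPolicy is arbitrary and may choose a different order in each round.

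> **Algorithm 2: Fair-Opap-M [1].**
>
> **L1.** Set $C\leftarrow\min(K,\sum_j\lceil d_j\rceil)$, $\mathcal U\leftarrow\mathcal E$, and $\boldsymbol x\leftarrow\boldsymbol 0$.
>
> **L2.** While $C>0$, run a *round*: list $\mathcal U$ according to the SortingPolicy, and apply L3–L5 to each listed EV $j$ in turn.
>
> **L3.** Set $x_j\leftarrow x_j+1$ and $C\leftarrow C-1$.
>
> **L4.** If $x_j=\lceil d_j\rceil$, remove $j$ from $\mathcal U$.
>
> **L5.** If $C=0$, stop.

**Assumption 1 (Minimum station capacity [1]).** $m^{\text{CS}}\ge m^{\text{port}}+n^{\text{port}}-1$.

**Theorem 2.** *In a modular FCS with utilities (1), Fair-Opap-M with any SortingPolicy returns a feasible, EF1, and Pareto efficient allocation. Under Assumption 1, the allocation is also proportional, and hence fair.*

*Proof.* See Appendix A. ∎

## V. Fairness over the Charging Session

The results of this section are not needed for Theorems 1 and 2. They complete the treatment of the guarantees in [1].

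### A. Session Envy

Let EV $i$ have charge curve $\Psi_i\ge0$ and battery capacity $B_i$. Let $\Delta T$ be the slot length and $s^{\max}$ the target state-of-charge (SoC). Put $h_i=\Delta T/B_i$ and

$$F_i(s,q)=\min\{\,s+h_i\Psi_i(s),\ s+h_iq,\ s^{\max}\,\}.\tag{2}$$

In slot $t$, the EV requests $p^{\text{req}}_{i,t}=\min(\Psi_i(s_{i,t-1}),p^{\text{port}})$ and reaches the SoC $s_{i,t}=F_i(s_{i,t-1},p_{i,t})$. Its allocated power $p_{i,t}$ is $x_{i,t}$ in a conventional FCS and $x_{i,t}p^{\text{mdl}}$ in a modular one.

For a pair $(i,j)$ and an integer $\tau\ge0$, the *window* $\{a,\dots,b\}$ consists of the first $\tau+1$ slots in which both EVs are connected, or all such slots if there are fewer. Given a power sequence $\boldsymbol q$, let $\sigma_{a-1}=s_{i,a-1}$ and $\sigma_t=F_i(\sigma_{t-1},q_t)$, and write $\Delta s_i(\boldsymbol q)=\sigma_b-s_{i,a-1}$.

**Definition 2 (Session Envy [1]).** With $\boldsymbol p^{\text{port}}$ the constant sequence at the port rating,

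$$\operatorname{SessionEnvy}(i,j,\tau)=\frac{\max\{\Delta s_i(\boldsymbol p_j)-\Delta s_i(\boldsymbol p_i),\,0\}}{\Delta s_i(\boldsymbol p^{\text{port}})}.$$

The value is zero if the window is empty or the denominator vanishes.

### B. Zero Session Envy in Conventional FCSs

**Theorem 3.** *Suppose that every charge curve satisfies*

$$\Psi_i(s)-\Psi_i(s')\le(s'-s)/h_i,\qquad0\le s<s'\le1.\tag{3}$$

*Then any policy for a conventional FCS that is feasible and envy-free in every slot has zero session envy for all pairs and windows. In particular, this is true of Fair-Opap-C.*

*Proof.* See Appendix B. ∎

The statement in [1] also assumes $p_{i,t}\le p^{\text{req}}_{i,t}$.

### C. Bounded Session Envy in Modular FCSs

The *persistent-queue* SortingPolicy of [1] keeps the connected EVs in a queue, which new arrivals join at the back. Each round lists $\mathcal U$ in queue order. If the last round of a slot stops before the end of its list, the EVs served in that round move to the back and keep their relative order.

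**Theorem 4.** *Under Fair-Opap-M with the persistent queue, consider a pair $(i,j)$ and a window with $\Delta s_i(\boldsymbol p^{\text{port}})>0$. Suppose that in every slot of the window*

$$\max(x_{i,t},x_{j,t})\le d_{i,t}.\tag{4}$$

*Then*

$$\operatorname{SessionEnvy}(i,j,\tau)\le\frac{\Delta T\,p^{\text{mdl}}}{B_i\,\Delta s_i(\boldsymbol p^{\text{port}})}.\tag{5}$$

*Condition (4) holds in any slot in which every connected EV $k$ has $d_{k,t}\ge\lceil m^{\text{CS}}/|\mathcal E_t|\rceil$.*

*Proof.* See Appendix C. ∎

The statement in [1] assumes this last condition throughout the window, and also that EV $i$ does not reach $s^{\max}$. Condition (4) covers further cases. For example, it holds whenever EV $i$ requests the full port rating, whatever the other EVs request.

## VI. Discussion

The table compares the two proofs of Theorem 2. Here $R$ is the number of rounds and $i$ is an EV whose request is unmet.

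| Step | Proof in [1] | Present proof |
|---|---|---|
| Analysis of the rounds | An induction (Lemma 2 there) and a corollary on the round in which each request is met | $x_j\le R\le x_i+1$ |
| EF1 | Three cases, according to which requests are met | Apply $u_i$ to this inequality |
| Proportionality | A second analysis of the rounds in two cases (Lemma 3 there), then a floor estimate | Sum the same inequality over $j\ne i$ |
| Pareto efficiency | Find an EV that loses a module, then split on whether its request was met | EV $i$ already has all that the others can spare |

There are two main savings. First, the bound $x_j\le R$ holds for every EV, so it does not matter whether or when the request of $j$ was met. Second, proportionality is deduced from the inequality behind EF1, so the algorithm need not be analyzed again.

In [1], Theorem 1 has a separate proof, with a monotonicity lemma for $\omega$ and its own verification of the three criteria. Here it only requires inspecting the last request granted.

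## VII. Conclusion

Under both policies, no EV receives more than it needs to cover its request. An EV whose request is unmet receives all that the others leave and trails none of them by more than $\delta$. These facts give envy-freeness (EF1 for modular stations), Pareto efficiency, and proportionality (under Assumption 1 for modular stations). Under condition (4), the same count of rounds also bounds the session envy of the persistent queue.

## Appendix

### A. Proof of Theorems 1 and 2

**Lemma 1.** *Let $\boldsymbol x\in\mathcal X^{\mathcal E}$ satisfy*

- **(A)** *$x_j\le\bar d_j$ for all $j$, and $\sum_jx_j=\min(K,\sum_j\bar d_j)$;*
- **(B)** *if $x_i<d_i$, then $x_j\le x_i+\delta$ for all $j$.*

*Then $\boldsymbol x$ is feasible and meets criteria 1 and 2 of Definition 1. It meets criterion 3 if $\delta=0$ or Assumption 1 holds.*

*Proof.* Feasibility follows from (A) and $\bar d_j\le P$. An EV with utility $1$ meets all three criteria, so fix $i$ with $x_i<d_i$. Then $\sum_jx_j<\sum_j\bar d_j$, and (A) gives

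$$x_i=K-\sum_{j\ne i}x_j.\tag{6}$$

*1) Envy-Freeness:* Apply the non-decreasing function $u_i$ to $x_i\ge x_j-\delta$.

*2) Pareto Efficiency:* An admissible amount below $x_j$ is below $\bar d_j$, hence below $d_j$, so it gives EV $j$ strictly less utility than $x_j$. A feasible $\boldsymbol y$ that lowers no utility therefore has $y_j\ge x_j$ for all $j$. By (6), $y_i\le K-\sum_{j\ne i}y_j\le x_i$, so EV $i$ does not gain.

*3) Proportionality:* Substituting (B) into (6) gives

$$nx_i\ge K-(n-1)\delta\ge\min(K,d_i).$$

The second inequality is clear for $\delta=0$. For $\delta=1$, Assumption 1 gives $K-(n-1)\ge P\ge d_i$. Dividing by $nd_i$ yields $u_i(x_i)\ge u_i(K)/n$. ∎

**Proof of Theorem 2.** In Algorithm 2, L4 keeps $x_j\le\lceil d_j\rceil$. While $C>0$, some EV is below this bound by L1, so $\mathcal U$ is nonempty and another module is assigned. The algorithm thus ends with $C=0$, which gives (A).

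Suppose it runs $R$ rounds and ends with $x_i<d_i$. Then EV $i$ never left $\mathcal U$, so it was served in every round before the last. No EV is served twice in a round. Hence, for all $j$,

$$x_j\le R\le x_i+1.\tag{7}$$

This is (B), and Lemma 1 applies. ∎

**Proof of Theorem 1.** In Algorithm 1, the test in L3 keeps $C\ge0$. If L4 is never reached, then $\boldsymbol x=\boldsymbol d$ and $\sum_jd_j\le K$, so (A) and (B) hold. Otherwise, L4 divides all of the remaining $C$ among $q\ge1$ EVs. Each receives $\omega$, which by the ordering is less than its request. This gives (A).

For (B), it suffices that every request granted in L3 is at most this final $\omega$. The largest such request, if there is one, is the last, say $d_k$. It passed the test $d_k\le(d_k+q\omega)/(q+1)$, which says that $d_k\le\omega$. Lemma 1 applies. ∎

### B. Proof of Theorem 3

Condition (3) says that $s+h_i\Psi_i(s)$ is non-decreasing in $s$. By (2), so is $F_i(s,q)$. Envy-freeness and $p_{j,t}\le p^{\text{port}}$ give

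$$\min\bigl(p_{j,t},\Psi_i(s_{i,t-1})\bigr)=\min(p_{j,t},p^{\text{req}}_{i,t})\le p_{i,t},$$

and hence $F_i(s_{i,t-1},p_{j,t})\le F_i(s_{i,t-1},p_{i,t})=s_{i,t}$.

Let $\sigma_t$ be the trajectory of EV $i$ under $\boldsymbol p_j$. If $\sigma_{t-1}\le s_{i,t-1}$, then

$$\sigma_t=F_i(\sigma_{t-1},p_{j,t})\le F_i(s_{i,t-1},p_{j,t})\le s_{i,t}.$$

The two trajectories agree at $a-1$, so $\sigma_b\le s_{i,b}$ and the session envy is zero. Fair-Opap-C is feasible and envy-free by Theorem 1. ∎

### C. Proof of Theorem 4

We may assume $i\ne j$. Let $\phi_t=1$ if $j$ is ahead of $i$ in the queue when allocation begins in slot $t$, and $\phi_t=0$ otherwise. Let $\phi_{b+1}$ record their order just after slot $b$. Arrivals and departures of other EVs do not affect this order. We claim that in every slot of the window

$$x_{j,t}-x_{i,t}\le\phi_t-\phi_{t+1}.\tag{8}$$

Let $R$ be the number of rounds in that slot.

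(i) Suppose $x_{j,t}>x_{i,t}$. Then $x_{i,t}<d_{i,t}$ by (4), so (7) forces $x_{j,t}=R=x_{i,t}+1$. The last round served $j$ and stopped before reaching $i$. Thus $j$ was ahead of $i$ and now moves behind it, and both sides of (8) equal $1$.

(ii) Suppose $x_{j,t}\le x_{i,t}$. Then (8) is immediate unless $i$ moves from ahead of $j$ to behind it. That happens only if the last round serves $i$ but not $j$. In that event $i$ was served in all $R$ rounds and $j$ in at most $R-1$, so (8) holds again.

Summing (8) over the window gives $\sum_t(x_{j,t}-x_{i,t})\le1$.

If $s_{i,b}=s^{\max}$, the session envy is zero, since no trajectory exceeds $s^{\max}$. Otherwise, EV $i$ stays below $s^{\max}$ throughout the window. By (4), $p_{i,t}\le\Psi_i(s_{i,t-1})$, so (2) gives $\Delta s_i(\boldsymbol p_i)=h_i\sum_tp_{i,t}$. It also gives $\Delta s_i(\boldsymbol p_j)\le h_i\sum_tp_{j,t}$. Hence $\Delta s_i(\boldsymbol p_j)-\Delta s_i(\boldsymbol p_i)\le h_ip^{\text{mdl}}$, which proves (5).

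Finally, suppose every request in a slot is at least $r=\lceil K/n\rceil$. No EV leaves $\mathcal U$ before round $r$, and $r$ complete rounds would use $nr\ge K$ modules. Hence $R\le r$, and every allocation is at most $r\le d_{i,t}$. This gives (4). ∎
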